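# A short proof of the convergence theorems for adaptive sampling on a finite state space

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Nott and Kohn (2005) showed that an adaptive sampler on a finite state space converges in distribution to its target and obeys a strong law of large numbers. Their assumptions are that every transition matrix preserves the target, that the matrices share a Doeblin lower bound, and that changes in the matrices decay polynomially. We derive both theorems, under the same assumptions, from one identity describing a single step of the sampler. No split chain, coupling, mixingale theory or Poisson equation is used, and the argument is self-contained.

*Some key words:* Adaptive Markov chain Monte Carlo; Diminishing adaptation; Doeblin condition; Strong law of large numbers.

## 1. INTRODUCTION

An adaptive Markov chain Monte Carlo algorithm uses its own output to choose its next transition kernel. The simulated process is then no longer Markov, and its convergence needs a separate justification. For their work on Bayesian variable selection, Nott and Kohn (2005) supplied one for finite state spaces. Under conditions of balance, uniform ergodicity and stability, recalled below, their Theorem 1 gives convergence of the marginal distributions and their Theorem 2 gives almost sure convergence of sample averages. Their aim was an elementary alternative to the mixingale arguments of Haario et al. (2001) and Atchadé and Rosenthal (2005).

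Other methods have since become standard. Roberts and Rosenthal (2007) obtain convergence of the marginals, and a weak law, by coupling the sampler with a chain whose kernel has been frozen. Andrieu and Moulines (2006) obtain a strong law from the Poisson equation. See also Fort et al. (2011), and Atchadé and Fort (2010) for a method based on resolvents. The simplest earlier proofs known to us are that of Roberts and Rosenthal for the marginals, and the version of the Poisson equation argument given by Laitinen and Vihola (2024) for the averages.

Here we give one short argument for both theorems. We apply the $k$th power of the current transition matrix to a centred test function and evaluate the result at the current state. The limiting behaviour of this quantity does not depend on $k$, whether we take expectations or average along the path. For $k=0$ it is the quantity of interest, and for large $k$ it is uniformly small.

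The argument draws on earlier ideas. Replacing a function $h$ by $T^kh$ in a path average, at the cost of bounded martingale differences, is the device of Breiman (1960) for a Markov chain with fixed kernel $T$. Powers of the current kernel appear throughout the adaptive literature just cited, and our identity is a single term in the series expansion of the Andrieu–Moulines decomposition. Our contribution is to observe that this term suffices for both theorems without being summed.

Section 2 states the results and outlines the argument, Section 3 compares it with earlier proofs, and Section 4 concludes. Appendix A contains the whole proof of the two theorems. Appendix B proves two supplementary propositions, on which the theorems do not depend.

## 2. CONVERGENCE OF ADAPTIVE SAMPLING SCHEMES

### 2.1 The theorems of Nott and Kohn

Consider random variables $Z_0,Z_1,\ldots$ with values in a finite set $\mathcal Z$, and write $\mathcal F_n=\sigma(Z_0,\ldots,Z_n)$. For each $n$ let $T_n$ be a stochastic matrix determined by $Z_0,\ldots,Z_{n-1}$, and suppose that

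$$
\operatorname{pr}(Z_{n+1}=z'\mid\mathcal F_n)=T_n(Z_n,z'). \tag{1}
$$

Let $\pi$ be a distribution on $\mathcal Z$. We write $\pi f=\sum_z\pi(z)f(z)$ and $(T_nf)(z)=\sum_{z'}T_n(z,z')f(z')$. The symbol $T_n^k$ denotes the $k$th power of the single matrix $T_n$, with $T_n^0$ the identity.

**Theorem 1.** *Assume that, along every history and for all $n\ge0$, $k\ge1$ and $z,z'\in\mathcal Z$,*

$$
\sum_{x\in\mathcal Z}\pi(x)T_n(x,z')=\pi(z'), \tag{2}
$$

$$
T_n(z,z')\ge\epsilon\,\pi(z'), \tag{3}
$$

$$
|T_n(z,z')-T_{n+k}(z,z')|\le a_nc_k. \tag{4}
$$

*Here $\epsilon>0$, $a_n$ and $c_k$ are constants, with $a_n=O(n^{-r_1})$ and $c_k=O(k^{r_2})$ for some $r_1,r_2>0$. Then, whatever the distribution of $Z_0$,*

$$
\max_z|\operatorname{pr}(Z_n=z)-\pi(z)|\to0\qquad(n\to\infty).
$$

**Theorem 2.** *With the same assumptions, every function $h:\mathcal Z\to\mathbb R$ satisfies*

$$
\frac1{n+1}\sum_{i=0}^nh(Z_i)\to\pi h\qquad\text{almost surely}.
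$$

Both theorems are proved in Appendix A. Conditions (2), (3) and (4) are the balance, uniform ergodicity and stability conditions of Nott and Kohn. From (4) we use only the case $k=1$ and the fact that $a_n\to0$.

### 2.2 Outline of the argument

Take $h$ with $\pi h=0$ and $|h|\le1$, and consider the array

$$
Y_{n,k}=(T_n^kh)(Z_n),\qquad n,k\ge0.
$$

Column $0$ is the sequence $h(Z_n)$. By (2) and (3), column $k$ is bounded by $(1-\epsilon)^k$.

By (1), one step of the sampler has the same effect, in conditional mean, as one more multiplication by $T_n$. Thus $Y_{n+1,k}$ and $Y_{n,k+1}$ differ by a bounded martingale difference and by an error due to adaptation, which tends to zero. Neither affects limits of expectations or of path averages. All columns therefore have the same limiting behaviour in both senses, and the bound on column $k$ forces the limits to be zero.

### 2.3 Rates and general state spaces

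In the course of their proof, Nott and Kohn obtain the rate $O(n^{-r_1})$ in Theorem 1. They also remark that their argument extends to compact state spaces. The next two results show that the shorter proof also gives a rate and extends beyond finite spaces. We write $\|f\|=\sup_z|f(z)|$ and use the same symbol for the induced operator norm.

**Proposition 1.** *Under the assumptions of Theorem 1, with $d_n=|\mathcal Z|\,c_1a_n$, we have for $n\ge1$*

$$
\max_z|\operatorname{pr}(Z_n=z)-\pi(z)|\le(1-\epsilon)^n+\sum_{k=1}^{n-1}k(1-\epsilon)^{k-1}d_{n-1-k}=O(n^{-r_1}), \tag{5}
$$

*where $0^0=1$.*

For the second result, let $(\mathcal Z,\mathcal B)$ be any measurable space, $\pi$ a distribution on it, and $(Z_n)$ a process adapted to a filtration $(\mathcal F_n)$. Let $T_n$ be random Markov kernels such that, for each $A\in\mathcal B$, the map $(\omega,z)\mapsto T_n(z,A)$ is $\mathcal F_n\otimes\mathcal B$-measurable and $\operatorname{pr}(Z_{n+1}\in A\mid\mathcal F_n)=T_n(Z_n,A)$.

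**Proposition 2.** *In this setting, suppose there are constants $\rho_k\to0$ such that, for all $n$, $k$ and measurable $h$,*

$$
\|T_n^kh\|\le\rho_k\quad\text{whenever }\pi h=0\text{ and }\|h\|\le1. \tag{6}
$$

*Let $d_n$ be random variables with $\|T_{n+1}-T_n\|\le d_n\le2$.*

*(a) If $d_n\to0$ in probability, the distribution of $Z_n$ converges to $\pi$ in total variation.*

*(b) If $n^{-1}\sum_{i<n}d_i\to0$ almost surely, then for each bounded measurable $h$ we have $n^{-1}\sum_{i<n}h(Z_i)\to\pi h$ almost surely.*

The propositions are proved in Appendix B. Part (a) is the theorem of Roberts and Rosenthal (2007) for simultaneously uniformly ergodic kernels, and part (b) is the strong law in Theorem 9 of Laitinen and Vihola (2024). We include them to show that the savings described next do not come from restricting attention to finite spaces.

## 3. COMPARISON WITH EARLIER PROOFS

### 3.1 Splitting and coupling

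Nott and Kohn enlarge the process with regeneration indicators, condition on the last regeneration and expand a product of history-dependent residual kernels. For the strong law they apply the resulting rate to shifted processes, bound the covariances of the $h(Z_i)$, and pass from mean square to almost sure convergence. We need no enlarged process, sum over paths or rate, and the only covariances that occur are zero.

Roberts and Rosenthal construct a second process that stops adapting, and show that it agrees with the sampler over a block of steps with high probability. That comparison can also be made by a telescoping sum, and our proof of Theorem 1 is a close relative of such a calculation. However, we never freeze the kernel over a block or condition more than one step back. The resulting inequality holds along each path, so it gives the strong law as well.

### 3.2 The Poisson equation

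The proof of Laitinen and Vihola starts from three facts:

1. $T_n^kh$ is small for large $k$ when $\pi h=0$.
2. Powers of nearby kernels are close.
3. Averages of bounded martingale differences tend to zero.

It then constructs $g_n=\sum_{k\ge0}T_n^kh$, bounds it, and uses the equation $g_n-T_ng_n=h$ to decompose the sample average. To control $g_{n+1}-g_n$, it needs the second fact in a form that is summable over $k$. Convergence of the marginals is left to a different method.

Our proof uses the same three facts and omits the subsequent steps. Summing identity (8) below over $k$ would reproduce the Poisson decomposition. Because we keep $k$ fixed while $n\to\infty$, no series has to converge, and the crude bound $\|T_{n+1}^k-T_n^k\|\le k\|T_{n+1}-T_n\|$ is enough. Theorem 1 follows by taking expectations in the same identity.

## 4. DISCUSSION AND CONCLUSIONS

Theorems 1 and 2 contain two classical results. With $T_n$ constant, Theorem 1 is Doeblin's convergence theorem under the bound (3). With every row of $T_n$ equal to $\pi$, Theorem 2 is the strong law for independent draws from a finite set. Appendix A consists of the textbook arguments for these two cases, joined by the one-step inequality (10), which is all that adaptation adds.

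The method gives no central limit theorem, and we have not treated unbounded functions. The Poisson equation remains the natural tool for those questions.

## APPENDIX A

*Proof of Theorem 1.* Write $\|f\|=\max_z|f(z)|$ for functions and $\|A\|=\max_z\sum_{z'}|A(z,z')|$ for the induced matrix norm. Stochastic matrices have norm one, and (4) gives

$$
\|T_{n+1}-T_n\|\le d_n:=|\mathcal Z|\,c_1a_n\to0.
$$

Fix $h$ with $\pi h=0$ and $\|h\|\le1$, and put $Y_{n,k}=(T_n^kh)(Z_n)$.

If $\pi f=0$, then $\pi(T_nf)=0$ by (2), and

$$
(T_nf)(z)=\sum_{z'}\{T_n(z,z')-\epsilon\pi(z')\}f(z').
$$

By (3) the weights in braces are nonnegative, and they sum to $1-\epsilon$. Hence $\|T_nf\|\le(1-\epsilon)\|f\|$, and by iteration

$$
|Y_{n,k}|\le(1-\epsilon)^k. \tag{7}
$$

Next, adding and subtracting $(T_n^kh)(Z_{n+1})$ gives

$$
Y_{n+1,k}-Y_{n,k+1}=\xi_{n,k}+\{(T_{n+1}^k-T_n^k)h\}(Z_{n+1}), \tag{8}
$$

where $\xi_{n,k}=(T_n^kh)(Z_{n+1})-(T_n^{k+1}h)(Z_n)$. The function $T_n^kh$ is known given $\mathcal F_n$, so (1) shows that $E(\xi_{n,k}\mid\mathcal F_n)=0$. Also

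$$
T_{n+1}^k-T_n^k=\sum_{j=0}^{k-1}T_{n+1}^{\,j}(T_{n+1}-T_n)T_n^{k-1-j} \tag{9}
$$

has norm at most $kd_n$. Therefore

$$
|Y_{n+1,k}-Y_{n,k+1}-\xi_{n,k}|\le kd_n. \tag{10}
$$

Let $u_k=\limsup_n|E(Y_{n,k})|$. Taking expectations in (10) gives $|E(Y_{n+1,k})-E(Y_{n,k+1})|\le kd_n\to0$, so $u_k=u_{k+1}$. By (7), $u_0=u_k\le(1-\epsilon)^k$ for every $k$. Thus $u_0=0$, that is, $E\{h(Z_n)\}\to0$. Applying this to $h=1_{\{z\}}-\pi(z)$ for each of the finitely many states $z$ proves the theorem. ∎

*Proof of Theorem 2.* After centring and scaling we may assume that $\pi h=0$ and $\|h\|\le1$. Fix $k$ and let $M_n=\sum_{i<n}\xi_{i,k}$.

We first check that $M_n/n\to0$ almost surely, by Rajchman's classical argument (Chung, 1974, §5.1). Each $\xi_{i,k}$ is $\mathcal F_{i+1}$-measurable, is bounded by $2$ and has mean zero given $\mathcal F_i$. These variables are therefore orthogonal, and $E(M_n^2)\le4n$. It follows that $\sum_{m\ge1}(M_{m^2}/m^2)^2$ has finite expectation, so $M_{m^2}/m^2\to0$ almost surely. Since $|M_n-M_{m^2}|\le4m$ for $m^2\le n<(m+1)^2$, the claim follows.

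Now sum (10) over times $0,\ldots,n-1$. Using $|Y_{n,k}-Y_{0,k}|\le2$, we obtain

$$
\left|\frac1n\sum_{i<n}Y_{i,k}-\frac1n\sum_{i<n}Y_{i,k+1}\right|\le\frac{2+|M_n|}{n}+\frac kn\sum_{i<n}d_i\to0 \tag{11}
$$

almost surely. Let $v_k=\limsup_n|n^{-1}\sum_{i<n}Y_{i,k}|$. Outside a countable union of null sets, (11) and (7) give $v_0=v_k\le(1-\epsilon)^k$ for every $k$. Hence $v_0=0$ almost surely. As $Y_{i,0}=h(Z_i)$, this is the assertion. ∎

## APPENDIX B

*Proof of Proposition 1.* Let $\pi h=0$ and $\|h\|\le1$. Every factor in (9) maps the space $\{f:\pi f=0\}$ into itself, and on this space $T_n$ and $T_{n+1}$ have norm at most $1-\epsilon$. The last term of (8) is therefore bounded by $k(1-\epsilon)^{k-1}d_n$ for $k\ge1$, and it vanishes for $k=0$. Taking expectations in

$$
h(Z_n)=Y_{0,n}+\sum_{k=0}^{n-1}(Y_{n-k,k}-Y_{n-1-k,k+1})
$$

with $h=1_{\{z\}}-\pi(z)$, and using (7) and (8), gives the inequality in (5).

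For the rate, choose $C$ with $d_j\le C(j+1)^{-r_1}$ for all $j\ge0$. Since $(k+1)(n-k)\ge n$ for $0\le k<n$, the sum in (5) is at most

$$
Cn^{-r_1}\sum_{k\ge1}k(k+1)^{r_1}(1-\epsilon)^{k-1},
$$

and this series converges. ∎

*Proof of Proposition 2.* Let $\pi h=0$ and $\|h\|\le1$. By the monotone class theorem, $T_n^kh$ is $\mathcal F_n\otimes\mathcal B$-measurable and

$$
E\{(T_n^kh)(Z_{n+1})\mid\mathcal F_n\}=(T_n^{k+1}h)(Z_n).
$$

Thus $E(\xi_{n,k}\mid\mathcal F_n)=0$ and (8)–(10) hold as before, while (6) replaces (7) by $|Y_{n,k}|\le\rho_k$.

For (a), let $u_k=\limsup_n\sup_h|E(Y_{n,k})|$, the supremum being over all such $h$. Bounded convergence gives $E(d_n)\to0$, so (10) yields $u_0=u_k\le\rho_k$ for every $k$. Hence $u_0=0$, and the functions $h=1_A-\pi(A)$, $A\in\mathcal B$, give convergence in total variation.

For (b), the assumption on the $d_i$ ensures that the right side of (11) still tends to zero almost surely. The proof of Theorem 2 then applies with $\rho_k$ in place of $(1-\epsilon)^k$. ∎
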